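\documentclass[11pt]{article}
\usepackage{amsmath, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{On Entropy Norms for Weighted Sums of Two Independent Log-Concave Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

For two independent real random variables with log-concave densities, we show that the exponential of the entropy of a
weighted sum is a norm of the weights. Neither symmetry nor a common distribution is assumed. This result, Theorem
\ref{main}, covers the Shannon entropy and the R\'enyi entropies of order $0<\alpha\leq 2$, and it fails for every larger order.
It yields a sharp reverse entropy power inequality on the line, whose cases of equality are found in Theorem \ref{equal}.

Let $X$ be a real random variable with density $f$. Its entropy of order $\alpha>0$ is
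$$H_\alpha(X)=\frac{1}{1-\alpha}\log\int f^\alpha\quad (\alpha\neq 1),\qquad H_1(X)=H(X)=-\int f\log f.$$
We work with
$$N_\alpha(X)=\exp H_\alpha(X),$$
and put $N_\alpha(X)=0$ for a constant $X$, so that $N_\alpha(aX+b)=|a|N_\alpha(X)$ for all real $a,b$. The density $f$ is
{\it log-concave} if $f=e^{-\phi}$ for a convex $\phi:\mathbf{R}\to(-\infty,\infty]$.

Karlin and Rinott (1981) conjectured, and Yu (2009) proved, that $H_\alpha(\sum a_iX_i)$ is Schur convex in the weights when
$\alpha\leq 1$ and the $X_i$ are independent copies of one log-concave variable. The usual source of Schur convexity is
convexity combined with invariance under permutations. A common distribution supplies the invariance. We show that, for two
summands, $N_\alpha$ is indeed convex, and that this has nothing to do with the two distributions being the same.

\begin{theorem}
\label{main}
Let $X$ and $Y$ be independent real random variables with log-concave densities, and let $0<\alpha\leq 2$. Then
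$$(a,b)\longmapsto N_\alpha(aX+bY)$$
is a norm on $\mathbf{R}^2$. In particular,
\begin{equation}
\label{tri}
N_\alpha(X+Y)\leq N_\alpha(X)+N_\alpha(Y).
\end{equation}
\end{theorem}

Convolution preserves log-concavity, so each of $X$ and $Y$ may itself be a weighted sum. This gives

\begin{corollary}
\label{coro}
Let $X_1,\ldots,X_n$ be independent real random variables with log-concave densities, and let $0<\alpha\leq 2$. Then
$N_\alpha(\sum a_iX_i)$ is convex in each real weight $a_i$ separately, and
$$N_\alpha\Big(\sum_{i=1}^n a_iX_i\Big)\leq\sum_{i=1}^n|a_i|N_\alpha(X_i).$$
\end{corollary}

Thus $H_\alpha(\sum a_iX_i)\leq\max_i H_\alpha(X_i)$ whenever $\sum|a_i|=1$. This is the upper bound in the Karlin--Rinott
comparison, now with different distributions and weights of either sign. For $\alpha=1$, Corollary \ref{coro} and the entropy
power inequality of Shannon and Stam place the exponential entropy of a sum between an $\ell_2$ norm and an $\ell_1$ norm:
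$$\Big(\sum e^{2H(X_i)}\Big)^{1/2}\leq e^{H(\sum X_i)}\leq\sum e^{H(X_i)}.$$
Normal variables attain the lower bound. To describe the other extreme, call $X$ {\it right exponential} if it is a translate
of an exponential variable of any scale, and {\it left exponential} if $-X$ is right exponential.

\begin{theorem}
\label{equal}
Let $X$ and $Y$ be as in Theorem \ref{main}. For $0<\alpha<2$, equality holds in (\ref{tri}) if and only if one of them is
right exponential and the other is left exponential. For $\alpha=2$, it holds if and only if each of them is right or left
exponential.
\end{theorem}

It follows that, for independent log-concave $X$ and $Y$,
\begin{equation}
\label{repi}
e^{2H(X+Y)}\leq 2\left(e^{2H(X)}+e^{2H(Y)}\right),
\end{equation}
and that the constant $2$ cannot be lowered.

The restriction on $\alpha$ is necessary. If $X$ and $Y$ are independent standard exponential variables, then $X+Y$ has
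density $xe^{-x}$ on $(0,\infty)$, and
\begin{equation}
\label{gamma}
\log\frac{N_\alpha(X+Y)}{N_\alpha(X)}=\frac{r(\alpha)}{\alpha-1},\qquad r(\alpha)=\alpha\log\alpha-\log\Gamma(\alpha+1),
\end{equation}
the quotient being read as $r'(1)$ at $\alpha=1$. Here $r(1)=0$ and
$r''(\alpha)=1/\alpha-\sum_{k\geq 1}(\alpha+k)^{-2}>0$. Hence (\ref{gamma}) is strictly increasing in $\alpha$. It equals
$\log 2$ at $\alpha=2$, so for this pair (\ref{tri}) is strict when $\alpha<2$ and false when $\alpha>2$.

Ball, Nayar and Tkocz (2016) conjectured that $N_1$ is a norm on the linear functionals of any {\it symmetric} log-concave
vector, and proved that $N_1^{1/5}$ is subadditive there. Madiman, Melbourne and Xu (2017) extended the question to other
orders. Theorem \ref{main} assumes independence in place of symmetry. Its case $\alpha=2$ is known, and needs neither
assumption: it reduces to the convexity theorem of Busemann and Ball (Gardner and Giannopoulos 1999; Li 2018). Convexity of
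entropy in the {\it logarithms} of the weights is the subject of the entropic B-theorem in the preprint {\it A proof of Dar's
conjecture} (2026, Theorem 6.1). For $F(t)=H_\alpha(e^tX+Y)$, assumed smooth, that property reads $F''\geq 0$, whereas Theorem
\ref{main} gives $F''\geq F'(1-F')$.

Reverse entropy power inequalities go back to Bobkov and Madiman (2012). Marsiglietti and Kostina (2018) proved (\ref{repi})
with the constant $\pi e/2$, and the entropy--variance bound of Melbourne, Nayar and Roberto (2023) gives $2\pi/e$. For
identically distributed summands, $N_\alpha(aX+bY)\leq(|a|+|b|)N_\alpha(X)$ is known for $ab>0$ and $\alpha\leq 1$ (Yu 2009;
see also Cover and Zhang 1994), and for $ab<0$ and $\alpha\geq 1$ by a theorem of Han, Zhan, Zhou and Zhu. Fu and Li (2026)
describe the latter and extend it to different distributions, at the cost of a term measuring their mismatch. Ky and Dang
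(2027) obtain sharp Shannon bounds, with stability, for two independent copies. They also cite a study by Mergen of the reverse
entropy power inequality for general independent summands. We have not seen that study, and therefore claim no priority for
(\ref{repi}) or for the case $\alpha=1$ of (\ref{tri}). To our knowledge, the norm property for $0<\alpha<2$ is new, as is
(\ref{tri}) in the stated generality for $\alpha\in(0,1)\cup(1,2)$.

Yu's proof compares two weighted sums in the convex order, which is not available when the distributions differ. Convex test
functions enter our proof in another way. The second derivative of $N_\alpha$ is bounded below by an integral of
$p^{\alpha-2}$, where $p$ is the density of the sum, against a signed function that does not depend on $\alpha$. For
$\alpha\leq 2$ the function $p^{\alpha-2}$ is nonnegative and convex, and we shall see that this is enough to make the
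integral nonnegative.

Lemma \ref{lem1} is the general inequality behind this. Subscripts on $\lambda$ denote partial derivatives, and
$$L(s)=\lambda(s,s),\qquad A(s)=\lambda_1(s,s),\qquad B(s)=\lambda_2(s,s),\qquad D(s)=\lambda_{12}(s,s).$$

\begin{lemma}
\label{lem1}
Let $\lambda$ be a positive, log-concave $C^2$ function on $\mathbf{R}^2$. Suppose that $L$ vanishes at $\pm\infty$, that $A$
and $B$ are integrable with $\int A=0$, and that $A/L$ and $B/L$ are nonincreasing. Then
$$\int wD\geq 0$$
for every nonnegative convex $C^2$ function $w$ such that $wD$ is integrable and $w(|A|+|B|)+|w'|L$ vanishes at $\pm\infty$.
\end{lemma}
{\bf Proof.}
Since $A+B=L'$, we also have $\int B=0$. Put
$$P(s)=\int_{-\infty}^sA,\qquad Q(s)=\int_{-\infty}^sB,$$
so that $P+Q=L$. Each of $A$ and $B$ has integral zero and can change sign only from $+$ to $-$. Hence $P,Q\geq 0$, and
$\theta=P/L$ takes values in $[0,1]$.

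Consider $K=PQ/(P+Q)$, which satisfies $0\leq K\leq L$. Differentiation gives
$$K'=(1-\theta)^2A+\theta^2B,\qquad L\theta'=(1-\theta)A-\theta B.$$
On the diagonal, $A'=\lambda_{11}+\lambda_{12}$ and $B'=\lambda_{12}+\lambda_{22}$. Therefore
\begin{align*}
K''&=(1-\theta)^2A'+\theta^2B'-2L(\theta')^2\\
   &=D+\left[(1-\theta)^2\lambda_{11}-2\theta(1-\theta)\lambda_{12}+\theta^2\lambda_{22}\right]-2L(\theta')^2.
\end{align*}
The bracket is the second derivative of $\lambda$ at $(s,s)$ in the direction $(1-\theta,-\theta)$. The first derivative in
that direction is $L\theta'$, so by log-concavity the bracket is at most $L(\theta')^2$. We conclude that $D\geq K''$, and
$$\int_{-R}^RwD\geq\int_{-R}^RwK''=\Big[wK'-w'K\Big]_{-R}^R+\int_{-R}^Rw''K.$$
The last integral is nonnegative. Since $|K'|\leq|A|+|B|$, the boundary term tends to zero as $R\to\infty$. \qed

\medskip
We now construct $\lambda$. Call a density {\it regular} if it equals $e^{-\phi}$, where $\phi$ is smooth and $\phi''$ lies
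between two positive constants. Let $X$ and $Y$ be independent with regular densities $f=e^{-\phi}$ and $g=e^{-\psi}$. For a
number $c\in[0,1]$, to be chosen shortly, put
$$S=X+Y,\qquad Z=(1-c)X-cY.$$
The joint density of $(S,Z)$ is
$$q(s,z)=f(cs+z)\,g((1-c)s-z).$$
With $u_+=\max(u,0)$, define
\begin{equation}
\label{lambda}
\lambda(s_1,s_2)=\iint(z_1-z_2)_+^2\,q(s_1,z_1)\,q(s_2,z_2)\,{\rm d}z_1\,{\rm d}z_2.
\end{equation}
Also let $M_j(s)=\int z^jq(s,z)\,{\rm d}z$, so that $p=M_0$ is the density of $S$.

The following bounds justify the differentiations and integrations by parts below. The Hessian of $-\log q$ lies between two
positive multiples of the identity. Hence $p$ lies between positive multiples of two normal densities, and the derivatives of
$q$ of order at most two are bounded by $q$ times a polynomial. Moreover, the conditional density $q(s,\cdot)/p(s)$ is bounded
by a translate of a fixed Gaussian function, centered at a point of size $O(1+|s|)$. Consequently $M_j$, $M_j'$ and $M_j''$
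are bounded by $p$ times a polynomial. On the diagonal, $\lambda$ and its derivatives of order at most two are bounded by $p^2$
times a polynomial. In the same way, the first two derivatives in $(a,b)$ of the density of $aX+bY$ are bounded by that
density times a polynomial, locally uniformly in $(a,b)\neq(0,0)$. In particular, $N_\alpha(aX+bY)$ is $C^2$ away from the
origin.

To choose $c$, write
$$R_f(u)=\int f(x+u)f(x)\,{\rm d}x=e^{-U(u)},\qquad R_g(u)=\int g(y+u)g(y)\,{\rm d}y=e^{-V(u)}.$$
These are even log-concave densities, with a strict maximum at $0$ by the Cauchy--Schwarz inequality. Thus $U'$ and $V'$ are
positive and nondecreasing on $(0,\infty)$. Let $E$ and $\Cov$ refer to the probability density
\begin{equation}
\label{m}
m(u)=\frac{u^2R_f(u)R_g(u)}{I},\quad u>0,\qquad I=\int_0^\infty u^2R_f(u)R_g(u)\,{\rm d}u.
\end{equation}
Since $-m'/m=U'+V'-2/u$, we have $EU'+EV'=E(2/u)$. We may therefore define $c\in(0,1)$ by
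\begin{equation}
\label{c}
c=\frac{EV'}{E(2/u)},\qquad 1-c=\frac{EU'}{E(2/u)}.
\end{equation}

Lemma \ref{lem2} is where independence is used. Recall that a kernel $k(u,v)\geq 0$ is TP$_2$ if
$k(u,v)k(u',v')\geq k(u,v')k(u',v)$ for $u<u'$ and $v<v'$. We need three standard facts (Karlin 1968). The kernel $h(u-v)$ is
TP$_2$ when $h$ is log-concave. Products of TP$_2$ kernels are TP$_2$, as are compositions
$\int k_1(u,x)k_2(x,v)\,\mu({\rm d}x)$ with $\mu\geq 0$. A TP$_2$ family of densities is stochastically nondecreasing in its
parameter. We also use Pr\'ekopa's (1973) theorem that marginals of log-concave functions are log-concave.

\begin{lemma}
\label{lem2}
Let $f$ and $g$ be regular, and let $c$ be given by (\ref{c}). Then the function $\lambda$ in (\ref{lambda}) satisfies the
hypotheses of Lemma \ref{lem1}, and
\begin{equation}
\label{cov}
\frac{1}{I}\int D=\Cov(U',V')+2c^2\Cov(U',-1/u)+2(1-c)^2\Cov(V',-1/u).
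\end{equation}
All three covariances are nonnegative.
\end{lemma}
{\bf Proof.}
The integrand in (\ref{lambda}) is log-concave in $(s_1,s_2,z_1,z_2)$, so $\lambda$ is log-concave. The required smoothness
and decay were noted above.

On the diagonal $s_1=s_2=s$, substitute $x_i=cs+z_i$ and $y_i=s-x_i$. Let $E_s$ denote expectation under the density
$$L(s)^{-1}(x_1-x_2)_+^2\,f(x_1)g(s-x_1)\,f(x_2)g(s-x_2)$$
of $(x_1,x_2)$. Differentiating (\ref{lambda}), we find
\begin{align*}
A(s)/L(s)&=-cE_s\phi'(x_1)-(1-c)E_s\psi'(y_1),\\
B(s)/L(s)&=-cE_s\phi'(x_2)-(1-c)E_s\psi'(y_2).
\end{align*}
The marginal density of $x_1$ is
$$L(s)^{-1}f(x_1)g(s-x_1)\int g(s-x_2)\,(x_1-x_2)_+^2\,f(x_2)\,{\rm d}x_2.$$
It is TP$_2$ in $(s,x_1)$, because $g$ and $u\mapsto u_+^2$ are log-concave. Hence $x_1$ is stochastically nondecreasing in
$s$. The same argument applies to $x_2$, with $(-u)_+^2$ in place of $u_+^2$. It also applies to $y_1$ and $y_2$, with $f$ and
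$g$ interchanged, since $x_1-x_2=y_2-y_1$. As $\phi'$ and $\psi'$ are increasing and $0<c<1$, both $A/L$ and $B/L$ are
nonincreasing.

Next let $\Lambda(\tau)=\int\lambda(s+\tau,s)\,{\rm d}s$. Integrating first over $(s,z_2)$, with $u=z_1-z_2$ fixed, gives
$$\Lambda(\tau)=\int_0^\infty u^2R_f(u+c\tau)\,R_g(u-(1-c)\tau)\,{\rm d}u.$$
The function $\xi=cU'-(1-c)V'$ has mean zero by (\ref{c}). Therefore
$$\int A=\Lambda'(0)=-I\,E\xi=0,$$
which completes the verification of the hypotheses.

Finally, $D=A'-\lambda_{11}$ on the diagonal, so
$$\frac{1}{I}\int D=-\frac{\Lambda''(0)}{I}=c^2EU''+(1-c)^2EV''-\Cov(\xi,\xi).$$
Integration by parts gives
$$EU''=\Cov(U',\,U'+V'-2/u),\qquad EV''=\Cov(V',\,U'+V'-2/u).$$
On substitution the variances of $U'$ and $V'$ cancel, leaving (\ref{cov}). Each covariance in (\ref{cov}) is between two
nondecreasing functions of $u$, and so is nonnegative. \qed

\medskip
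To remove regularity we use a standard convergence property. If log-concave densities $h_k$ converge in distribution to a
log-concave density $h$, then $h_k\to h$ almost everywhere (Cule and Samworth 2010, Proposition 2). Concavity of $\log h_k$
then gives a common bound $h_k(x)\leq Ce^{-|x|/C}$, and $(\log h_k)'\to(\log h)'$ almost everywhere on $\{h>0\}$. In
particular, the entropies of every order $\alpha>0$ converge, by dominated convergence.

\medskip\noindent
{\bf Proof of Theorem \ref{main}.}
Write $\nu(a,b)=N_\alpha(aX+bY)$. This function is absolutely homogeneous, and is positive and finite away from the origin, so
only convexity is at issue.

Assume first that the densities are regular, and choose $c$ by (\ref{c}). The density of $S+tZ$ is
$p_t(s)=\int q(s-tz,z)\,{\rm d}z$. Its first two $t$-derivatives at $t=0$ are $-M_1'$ and $M_2''$. Put
$$T(t)=\int\Phi(p_t),\qquad
\Phi(x)=\begin{cases}x^\alpha/(1-\alpha),&\alpha\neq 1,\\ -x\log x,&\alpha=1.\end{cases}$$
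In both cases $\Phi''(x)=-\alpha x^{\alpha-2}$. One integration by parts yields
$$T''(0)=\int\left[\Phi''(p)(M_1')^2+\Phi'(p)M_2''\right]=\alpha\int p^{\alpha-2}\left[M_0'M_2'-(M_1')^2\right].$$
On the other hand, (\ref{lambda}) gives
$$\lambda(s_1,s_2)+\lambda(s_2,s_1)=M_2(s_1)M_0(s_2)-2M_1(s_1)M_1(s_2)+M_0(s_1)M_2(s_2).$$
Taking the mixed derivative on the diagonal, we get $D=M_0'M_2'-(M_1')^2$. Hence
\begin{equation}
\label{second}
T''(0)=\alpha\int p^{\alpha-2}D.
\end{equation}
Because $p$ is log-concave and $\alpha\leq 2$, the function $w=p^{\alpha-2}-\|p\|_\infty^{\alpha-2}$ is nonnegative and
convex. Both $w|D|$ and $w(|A|+|B|)+|w'|L$ are bounded by $p^\alpha$ times a polynomial. Lemmas \ref{lem1} and \ref{lem2}
therefore give
$$T''(0)\geq\alpha\|p\|_\infty^{\alpha-2}\int D\geq 0.$$

Let $N(t)=N_\alpha(S+tZ)$. Then $N'=N^\alpha T'$, and so
$$N''=N^\alpha T''+\alpha N^{2\alpha-1}(T')^2\geq N^\alpha T''.$$
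Now $N''(0)$ is the second derivative of $\nu$ at $(1,1)$ in the direction $(1,0)-c(1,1)$. By homogeneity, the Hessian of
$\nu$ at $(1,1)$ annihilates the vector $(1,1)$. Thus $N''(0)=\partial_a^2\nu(1,1)$. Since $N(0)\geq 1/\|p\|_\infty$, we
obtain
\begin{equation}
\label{hess}
\partial_a^2\nu(1,1)\geq\frac{\alpha}{\|p\|_\infty^2}\int D\geq 0.
\end{equation}
The Hessian at $(1,1)$ is therefore positive semidefinite.

Applying this to $aX$ and $bY$ gives the same conclusion at every $(a,b)$ with $ab\neq 0$, and by continuity at every
$(a,b)\neq(0,0)$. So $\nu$ is convex on each line that misses the origin, and hence, by continuity, on $\mathbf{R}^2$.

For a general log-concave $f$, convolve it with the centered normal density of variance $1/k$, multiply by $e^{-x^2/(2k)}$, and
normalize. The resulting density $f_k$ satisfies $1/k\leq(-\log f_k)''\leq k+1/k$, and $f_k\to f$ in $L^1$. Define $g_k$
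likewise, and let $\nu_k$ be the norm associated with $f_k$ and $g_k$. By the convergence property above, $\nu_k\to\nu$
pointwise. Hence $\nu$ is convex. \qed

\medskip\noindent
{\bf Proof of Theorem \ref{equal}.}
If $X$ and $-Y$ are exponential with scales $a$ and $b$, then $X+Y$ has density $e^{-x/a}/(a+b)$ for $x>0$ and $e^{x/b}/(a+b)$
for $x<0$. This is equimeasurable with the exponential density of scale $a+b$, so (\ref{tri}) is an equality for every
$\alpha$. By Plancherel's theorem $N_2(X+Y)=N_2(X-Y)$, so the orientations do not matter when $\alpha=2$.

Conversely, suppose equality holds in (\ref{tri}). By Theorem \ref{main}, $\nu$ is then linear on the quadrant $a,b\geq 0$.
The convex functions $\nu_k(\cdot,1)$ of the preceding proof converge to an affine function on $(0,\infty)$, so their
derivatives converge to a constant, and
$$\int_1^2\partial_a^2\nu_k(a,1)\,{\rm d}a\longrightarrow 0.$$
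By Fatou's lemma, $\partial_a^2\nu_k(a,1)\to 0$ along a subsequence for some $a\in[1,2]$. After rescaling $X$ and its
approximations we may take $a=1$. Attach a subscript $k$ to the objects built from $f_k$ and $g_k$. The densities of the sums
are uniformly bounded, so (\ref{hess}) gives $\int D_k\to 0$ along the subsequence.

Define $R_f,R_g,U,V,I$ and $m$ for the limiting densities as before. The functions $R_f$ and $R_g$ are continuous, and $m$ is
positive exactly on an interval $(0,\ell)$, where $0<\ell\leq\infty$. The convergence property, applied to $R_{f_k}$ and
$R_{g_k}$, shows that $I_k\to I>0$ and that $\int(2/u)m_k(u)\,{\rm d}u$ is bounded. It also shows that $m_k\to m$,
$U_k'\to U'$ and $V_k'\to V'$ almost everywhere on $(0,\ell)$. Since $U',V'>0$ there, (\ref{c}) and Fatou's lemma keep both
$c_k$ and $1-c_k$ away from zero. The last two covariances in (\ref{cov}) must therefore tend to zero. The first of them
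equals
$$\iint_{0<u<v}\big(U_k'(v)-U_k'(u)\big)\Big(\frac1u-\frac1v\Big)m_k(u)m_k(v)\,{\rm d}u\,{\rm d}v.$$
The integrand is nonnegative, so Fatou's lemma shows that $U'$ is constant on $(0,\ell)$. The same holds for $V'$. If $\ell$
were finite, one of $R_f$ and $R_g$ would tend to zero there, which is now impossible. Thus
\begin{equation}
\label{laplace}
R_f(u)=R_f(0)e^{-\kappa|u|},\qquad u\in\mathbf{R},
\end{equation}
for some $\kappa>0$, and $R_g$ has the same form.

We deduce from (\ref{laplace}) that $X$ is right or left exponential. Write $f=e^{-\phi}$ and let
$\kappa_\pm=\lim_{x\to\infty}\phi(\pm x)/x\in(0,\infty]$. For $t>0$, the quantity
$$\int e^{tu}R_f(u)\,{\rm d}u=\int e^{tx}f(x)\,{\rm d}x\int e^{-tx}f(x)\,{\rm d}x$$
is finite if $t<\min(\kappa_+,\kappa_-)$ and infinite if $t>\min(\kappa_+,\kappa_-)$. This minimum is therefore $\kappa$.
Suppose $\kappa_+=\kappa$; the other case follows by reflection. Convexity of $\phi$ makes $h(x)=e^{\kappa x}f(x)$
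nondecreasing. By (\ref{laplace}),
$$\int h(x+u)\,e^{-\kappa x}f(x)\,{\rm d}x=e^{\kappa u}R_f(u)$$
does not depend on $u\geq 0$. Hence, for each $u>0$, we have $h(x+u)=h(x)$ for almost every $x$ with $f(x)>0$. So $h$ is
constant on the interior of the support of $f$, which must be a half-line, and $X$ is right exponential. The same reasoning
shows that $Y$ is right or left exponential.

It remains to exclude equal orientations when $\alpha<2$. Since $\nu$ is linear on the quadrant, equality in (\ref{tri})
persists when $X$ and $Y$ are rescaled to have the same scale. With equal orientations this contradicts the strict inequality
obtained from (\ref{gamma}). \qed

\medskip\noindent
{\bf Remark.}
Working with two independent copies that have the same sum is the device behind the order-two results of Gardner and
Giannopoulos (1999) and Li (2018). The monotonicity in Lemma \ref{lem2} is a weighted version of the two-variable case of
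Efron's (1965) theorem. The computation in Lemma \ref{lem1} is related to the proof of Pr\'ekopa's theorem through the variance
inequality of Brascamp and Lieb (1976). Neither Lemma \ref{lem1} nor (\ref{second}) requires independence, but Lemma
\ref{lem2} uses the splitting of the sum into exactly two independent parts. For three or more summands we have proved the
separate convexity and subadditivity of Corollary \ref{coro}; we have not proved joint convexity in all the weights.

\begin{thebibliography}{99}
\bibitem{bnt} Ball, K., Nayar, P. and Tkocz, T. (2016). A reverse entropy power inequality for log-concave random vectors.
{\it Studia Math.} {\bf 235}, 17--30.
\bibitem{bm} Bobkov, S. and Madiman, M. (2012). Reverse Brunn--Minkowski and reverse entropy power inequalities for convex
measures. {\it J. Funct. Anal.} {\bf 262}, 3309--3339.
\bibitem{bl} Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems,
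including inequalities for log concave functions, and with an application to the diffusion equation. {\it J. Funct. Anal.}
{\bf 22}, 366--389.
\bibitem{cz} Cover, T. M. and Zhang, Z. (1994). On the maximum entropy of the sum of two dependent random variables.
{\it IEEE Trans. Inform. Theory} {\bf 40}, 1244--1246.
\bibitem{cs} Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a
multidimensional density. {\it Electron. J. Stat.} {\bf 4}, 254--270.
\bibitem{ef} Efron, B. (1965). Increasing properties of P\'olya frequency functions. {\it Ann. Math. Statist.} {\bf 36},
272--279.
\bibitem{fl} Fu, Z. and Li, J. (2026). R\'enyi entropy increments of weighted log-concave sums and differences.
arXiv:2612.29233.
\bibitem{gg} Gardner, R. J. and Giannopoulos, A. (1999). $p$-cross-section bodies. {\it Indiana Univ. Math. J.} {\bf 48},
593--613.
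\bibitem{ka} Karlin, S. (1968). {\it Total Positivity}, Vol.\ I. Stanford University Press.
\bibitem{kr} Karlin, S. and Rinott, Y. (1981). Entropy inequalities for classes of probability distributions I. The univariate
case. {\it Adv. Appl. Probab.} {\bf 13}, 93--112.
\bibitem{kd} Ky, V. K. and Dang, A. (2027). Sharp reverse entropy power inequalities and linear stability on the line.
arXiv:2612.48466.
\bibitem{li} Li, J. (2018). R\'enyi entropy power inequality and a reverse. {\it Studia Math.} {\bf 242}, 303--319.
\bibitem{mmx} Madiman, M., Melbourne, J. and Xu, P. (2017). Forward and reverse entropy power inequalities in convex geometry.
In {\it Convexity and Concentration}, Springer, 427--485.
\bibitem{mk} Marsiglietti, A. and Kostina, V. (2018). A lower bound on the differential entropy of log-concave random vectors
with applications. {\it Entropy} {\bf 20}, 185.
\bibitem{mnr} Melbourne, J., Nayar, P. and Roberto, C. (2023). Minimum entropy of a log-concave variable for fixed variance.
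arXiv:2309.01840.
\bibitem{pr} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\it Acta Sci. Math. (Szeged)} {\bf 34},
335--343.
\bibitem{yu} Yu, Y. (2009). On an inequality of Karlin and Rinott concerning weighted sums of i.i.d.\ random variables.
arXiv:0909.4126.
\bibitem{dar} {\it A proof of Dar's conjecture} (2026). Preprint, arXiv:2612.29265.
\end{thebibliography}

\end{document}
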